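# A One-Step Analysis of Variance-Based Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent can be made to explore by paying it a bonus proportional to the posterior standard deviation of its model. Sorg, Singh and Lewis bound the sample complexity of such an agent by reduction to a general PAC theorem. We give a short, direct proof from one Bellman inequality and one supermartingale, with no auxiliary MDP, simulation lemma or truncated horizon. The resulting bound is smaller by logarithmic factors. The original statement needs one correction: its proof treats the agent's value estimates as at most $1/(1-\gamma)$, which its algorithm does not enforce. We prove the theorem with this ceiling in place, and show by example that it is false without it.

## 1 Introduction

A reinforcement learning agent must act badly some of the time in order to find out how to act well. The sample complexity of exploration counts the steps on which it does so (Kakade, 2003). Optimistic agents keep this count small by overvaluing the actions they know least about (Kearns and Singh, 2002; Strehl and Littman, 2008).

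Sorg, Singh and Lewis (2010) derive such optimism from an arbitrary Bayesian prior. Their agent plans in the posterior mean MDP with a variance-based reward bonus. Suppose that $C(s,a)$ trials make the bonus of $(s,a)$ small, and let $N=\sum_{s,a}C(s,a)$. Their Theorem 1 asserts that, with probability at least $1-4\delta$, the agent is $4\epsilon$-optimal on all but

$$O\left(\frac{N}{\epsilon(1-\gamma)^2}\,\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right)\tag{1}$$

steps. The proof builds a known state–action MDP, applies a simulation lemma, and invokes the general theorem of Strehl, Li and Littman (2006).

In this work we instead follow a single number: the amount by which the agent overestimates its own return. Apart from a small allowance, this number grows in expectation by a factor $1/\gamma$ whenever the agent tries a known pair. It is also bounded, and there are at most $N$ other steps, so it cannot be large very often. This gives the bound

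$$\frac{2N+\ln(2/\delta)}{\epsilon(1-\gamma)^2}\tag{2}$$

with probability at least $1-3\delta$, for the same priors, bonus and counts $C$.

Both arguments need bounded value estimates. The original uses the bound $1/(1-\gamma)$ tacitly, and we impose it in the planner. Some correction is unavoidable, because the algorithm exactly as printed can make infinitely many mistakes with probability greater than $4\delta$ (Section 5). We also give two guarantees that do hold for the unmodified planner.

## 2 Method

There are $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$, and fix $\epsilon>0$ and $\delta\in(0,1)$. We write $x=(s,a)$ for a state–action pair. An MDP $\theta$ has expected rewards $R_\theta(x)\in[0,1]$, transition probabilities $P_\theta(s'|x)$, and optimal values $Q^*_\theta,V^*_\theta\in[0,H]$. We abbreviate $\sum_{s'}P(s'|x)V(s')$ to $PV(x)$.

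### 2.1 Beliefs and Mistakes

The true MDP $\theta$ is drawn from a prior $b_0$. The belief $b_t$ is the conditional law of $\theta$ given the history up to arrival in state $s_t$. The agent then tries the pair $x_t=(s_t,a_t)$.

Let $\mathbb E_t$ denote expectation given both this history and $\theta$. The true value of the agent's policy from time $t$ onward is $U_t=\mathbb E_t\sum_{k\ge0}\gamma^kR_\theta(x_{t+k})$. It is nonnegative and satisfies

$$U_t=R_\theta(x_t)+\gamma\,\mathbb E_tU_{t+1}.\tag{3}$$

Step $t$ is a *mistake* if the policy is not $4\epsilon$-optimal from the current state, that is, if $V^*_\theta(s_t)-U_t>4\epsilon$.

### 2.2 The Variance Bonus

Given a belief $b$, let $R_b$ and $P_b$ be the means of $R_\theta$ and $P_\theta$ under $b$. The bonus of Sorg et al. is

$$\hat R_b(x)=\frac1{\sqrt\rho}\left(\sqrt{\operatorname{Var}_bR_\theta(x)}+\gamma HS\sqrt{\sum_{s'}\operatorname{Var}_bP_\theta(s'|x)}\right),\qquad\rho=\frac{\delta}{2S^2A^2}.$$

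### 2.3 Planning with a Ceiling

Fix a ceiling $M\in[H,\infty]$. To plan with belief $b$ is to compute the fixed point $\tilde Q_b$ of

$$(T_bQ)(x)=\min\Big\{M,\ R_b(x)+\hat R_b(x)+\gamma\sum_{s'}P_b(s'|x)\max_{a'}Q(s',a')\Big\}.$$

The map $T_b$ is a monotone $\gamma$-contraction in the maximum norm, and $0\le\tilde Q_b\le M$. The planner printed by Sorg et al. has $M=\infty$. Choosing $M=H$ only cuts off estimates that no policy in any of the MDPs could attain.

## 3 Sample Complexity

The analysis rests on two elementary estimates. The first is a version of the Chebyshev argument of Sorg et al. Define the model error

$$e_b(x)=|R_\theta(x)-R_b(x)|+\gamma H\sum_{s'}|P_\theta(s'|x)-P_b(s'|x)|,$$

and call $b$ *sound* if $e_b(x)\le\hat R_b(x)$ for every $x$. If $b$ is sound and $0\le V\le L$, where $L\ge H$, then

$$\big|R_\theta(x)+\gamma P_\theta V(x)-R_b(x)-\gamma P_bV(x)\big|\le\frac LH\,\hat R_b(x).\tag{4}$$

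**Lemma 1.** *If $\theta$ has law $b$, then $b$ is sound with probability at least $1-SA\rho$.*

*Proof.* By the triangle inequality in $L^2(b)$,

$$\sqrt{\mathbb E\,e_b(x)^2}\le\sqrt{\operatorname{Var}_bR_\theta(x)}+\gamma H\sum_{s'}\sqrt{\operatorname{Var}_bP_\theta(s'|x)}\le\sqrt\rho\,\hat R_b(x).$$

Markov's inequality gives $\Pr[e_b(x)>\hat R_b(x)]\le\rho$. (If the bonus is zero, the error is zero almost surely.) Now sum over $x$. □

The second estimate does all of the counting. It uses Ville's (1939) maximal inequality: a nonnegative supermartingale with $Z_0\le z$ ever exceeds $z/\delta$ with probability at most $\delta$.

**Lemma 2** (Counting). *Let $u_0,u_1,\ldots$ be an adapted process with values in $[0,1]$. Let $J$ be the random number of times $t$ at which*

$$u_t\le\gamma\,\mathbb E_tu_{t+1}\tag{5}$$

*fails. Then, with probability at least $1-\delta$,*

$$\sum_{t\ge0}u_t\le2H\left(2J+\ln\frac2\delta\right).$$

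*Proof.* Let $I_t$ indicate that (5) fails, an event determined at time $t$. We claim that

$$\mathbb E_t[2-u_{t+1}]\le(2-u_t)\exp\left(2I_t-\frac{u_t}{2H}\right).$$

If $I_t=1$, the left side is at most $2$ and the right side is at least $e^{3/2}$. If $I_t=0$, then $m=\mathbb E_tu_{t+1}$ satisfies $m=\gamma m+m/H\ge u_t+u_t/H$. Hence $2-m\le(2-u_t)(1-\frac{u_t}{2H})$, and the claim follows from $1-y\le e^{-y}$.

The claim says that

$$Z_t=(2-u_t)\exp\sum_{k<t}\left(\frac{u_k}{2H}-2I_k\right)$$

is a nonnegative supermartingale, and $Z_0\le2$. So with probability at least $1-\delta$ we have $Z_t\le2/\delta$ for all $t$. Use $2-u_t\ge1$, take logarithms, and let $t\to\infty$. □

Algorithm 1 is the algorithm of Sorg et al. with the ceiling as an explicit input. Ties are broken by any fixed rule. Their pseudocode never marks a pair known before its first trial, so we take the counts $C(x)$ to be positive integers.

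---

**Algorithm 1:** Variance rewards with ceiling $M$

**Input:** $s_0$, $b_0$, $C$, $M$

1. Set $Q\leftarrow\tilde Q_{b_0}$.
2. For $t=0,1,2,\ldots$:
   - Take $a_t\in\arg\max_aQ(s_t,a)$.
   - Observe the reward and $s_{t+1}$, and form $b_{t+1}$.
   - If this was trial number $C(x_t)$ of $x_t$, mark $x_t$ *known* and set $Q\leftarrow\tilde Q_{b_{t+1}}$.

---

Let $Q_t$ be the table used at step $t$, and let $V_t(s)=\max_aQ_t(s,a)$. The agent plans at most $SA+1$ times, and it tries a pair that is not yet known at most $N=\sum_xC(x)$ times. The remaining proofs of this section are in the Appendix.

**Lemma 3** (Optimism). *For any $M\in[H,\infty]$, with probability at least $1-\delta$, every belief used for planning is sound and $V_t\ge V^*_\theta$ for all $t$.*

The rate at which the posterior concentrates enters only through the counts.

**Definition 1.** The counts $C$ have *tolerance* $\eta$ if the following holds for each pair $x$. With probability at least $1-\delta/(SA)$, every belief $b$ used for planning after $C(x)$ or more trials of $x$ satisfies $\hat R_b(x)<\eta$.

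Sorg et al. write such counts as $C(s,a)=f(b_0,s,a,\eta,\frac\delta{SA},\rho)$ and choose $\eta=\frac14\epsilon(1-\gamma)^2$. Definition 1 expresses their definition of $f$, together with their assumption that trials of other pairs do not increase it, in the form used in their Lemma 7. We assume nothing else about the prior.

**Theorem 1.** *Let $H\le M<\infty$, and let the counts have tolerance $\eta\le\epsilon/(2M)$. With probability at least $1-3\delta$, the number of mistakes made by Algorithm 1 is at most*

$$\frac{MH}{\epsilon}\left(2N+\ln\frac2\delta\right).$$

We record two special cases. The first is the theorem of Sorg et al. with its missing ceiling supplied.

**Corollary 1** (Original Parameters). *Let $M=H$ and $\eta=\frac14\epsilon(1-\gamma)^2$. With probability at least $1-3\delta$, the number of mistakes is at most (2). In particular, (1) holds with probability at least $1-4\delta$.*

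The second concerns the planner exactly as printed.

**Corollary 2** (No Ceiling). *Let $M=\infty$.*

*(a) If $\eta=\frac14\epsilon(1-\gamma)^2$, then with probability at least $1-3\delta$, either some estimate $V_t(s)$ exceeds $H$ or the number of mistakes is at most (2).*

*(b) Put $M_0=H\big(1+(1+\gamma HS)/\sqrt\rho\big)$. If $\eta\le\epsilon/(2M_0)$, then the conclusion of Theorem 1 holds with $M_0$ in place of $M$.*

## 4 Comparison with Earlier Analyses

The only earlier argument for (1) that we know is the original one. The result is restated in the survey of Ghavamzadeh et al. (2015). That argument follows the framework of Strehl et al. (2006, 2009), which descends from Kearns and Singh (2002) and Kakade (2003), and which Asmuth et al. (2009) had applied to another Bayesian agent. Once optimism is established, it takes four further steps:

1. Build a known state–action MDP and compare values in it by a simulation lemma.
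2. Truncate returns after $H\ln(H/\epsilon)$ steps.
3. Couple the agent to a stationary policy until it escapes the known pairs or replans.
4. Use a concentration inequality to count the periods in which escape is likely.

Here the first three steps are replaced by subtracting (3) from one Bellman backup, and the fourth by Lemma 2. The factor $\ln(H/\epsilon)$ disappears along with the truncation.

Several ingredients are borrowed. The second-moment bound on model error is due to Sorg et al. Proving optimism by testing the model against the fixed function $V^*_\theta$ follows them and Strehl and Littman (2008). Clipped estimates, and one-step recursions for the gap between estimated and achieved value, are standard in regret analysis (Azar et al., 2017; He et al., 2021). Turning a drift condition into an exponential supermartingale is a classical technique (Hajek, 1982). Our contribution is to apply it to the positive part of that gap, so that mistakes are counted directly.

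Szita and Szepesvári (2010), Lattimore and Hutter (2012), and Ma and Lee (2025) obtain sharper dependence on the number of states or on the horizon. They analyze different agents by more elaborate arguments.

## 5 A Counterexample Without the Ceiling

The known state–action MDP pays the estimate $Q_t(x)$ at an unknown pair. Steps 1–3 above treat this payment as at most $H$, but the variance bonus can make it far larger. A tiny error in a known transition may then be enough to hold the agent's attention forever.

**Proposition 1.** *Let $\gamma=\frac12$, $\epsilon=\frac14$ and $\delta=\frac1{32}$. There is a prior for which the counts $C\equiv1$ have tolerance $\frac14\epsilon(1-\gamma)^2$, yet Algorithm 1 with $M=\infty$ makes infinitely many mistakes with probability at least $\frac14>4\delta$.*

The next two subsections give the proof.

### 5.1 Search Environment

Let $n=2^{20}$ and $p=1/(4n^2)$. There are two actions, $n$ *home* states and $n$ *away* states. The agent starts at home. The prior draws a fair bit $\xi\in\{0,1\}$.

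- At home, `collect` pays $1$ and leaves the state unchanged.
- At home, `search` pays $0$. It leads to a uniformly random away state with probability $\xi p$, and otherwise to a uniformly random home state.
- Each away pair pays $0$ and has one deterministic successor. The prior draws these successors uniformly from the away states, independently of each other and of $\xi$.

The rewards are known and $\rho^{-1/2}=16S$, so

$$\hat R_b(x)=\beta\sqrt{\sum_{s'}\operatorname{Var}_bP_\theta(s'|x)},\qquad\beta=64n^2,\qquad\beta p=16.$$

The required tolerance is $1/64$. The bonus of `collect` is always zero, and that of an away pair is zero after one trial. Each of the $2n$ transition probabilities of `search` takes two values differing by $p/n$, so its variance is at most $p^2/(4n^2)$. The bonus of `search` is therefore at most $\beta p/\sqrt{2n}<1/64$ under every posterior. Thus one trial suffices for every pair, with certainty and whatever else has been observed.

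### 5.2 Behavior of the Agent

Condition on $\xi=0$, so that the agent never leaves home. Put $\tau=2n^2$, and consider a plan made with a belief $b_t$, $t\le\tau$.

The agent has searched $k\le\tau$ times, so its posterior odds on $\xi=1$ are $(1-p)^k\ge1-p\tau=\frac12$. It therefore gives $\xi=1$ probability at least $\frac13$. Every away pair still has bonus $\beta\sqrt{1-1/n}\ge\beta/2$, so every away state has estimated value at least $\beta$. At every home state $s$, then,

$$\tilde Q_{b_t}(s,\texttt{search})\ge\gamma\cdot\frac p3\cdot\beta=\frac83.$$

If `collect` were greedy at $s$, the estimated value $v$ of $s$ would satisfy $v=1+v/2$, giving $v=2<\frac83$. So every such plan prescribes `search` at every home state.

It follows that $s_1,\ldots,s_{\tau-1}$ are independent and uniform on the home states. They miss some home state with probability at most $n(1-1/n)^{\tau-1}\le ne^{-n}<\frac12$.

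If they miss none, every `search` pair is known by time $\tau$. The agent then never plans again and searches forever. For all $t\ge\tau$ we have $U_t=0$ and $V^*_\theta(s_t)=2>4\epsilon$, so every such step is a mistake. Since $\Pr[\xi=0]=\frac12$, this happens with probability at least $\frac14$. □

## 6 Conclusion

The sample complexity of variance-based rewards follows from a one-step fact: at a known pair, the agent's overestimate of its return must grow in expectation. A ceiling on the estimates turns this fact into a bound on mistakes that is smaller than the one originally stated. Without a ceiling the original statement fails, although the same proof gives a guarantee under a tighter tolerance.

## A Technical Proofs

*Proof of Lemma 3.* Whether the agent plans with $b_t$ is determined by the history up to time $t$, and given that history $\theta$ has law $b_t$. By Lemma 1, the probability that it ever plans with an unsound belief is at most

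$$SA\rho\sum_{t\ge0}\Pr[\text{the agent plans with }b_t]\le SA\rho\,(SA+1)\le\delta.$$

If $b$ is sound, then (4) with $V=V^*_\theta$ and $L=H$, together with $Q^*_\theta\le H\le M$, gives $Q^*_\theta\le T_bQ^*_\theta$. Iterating the monotone contraction $T_b$ gives $Q^*_\theta\le\tilde Q_b$. □

*Proof of Theorem 1.* Define

$$D_t=V_t(s_t)-U_t-\epsilon,\qquad u_t=\frac{\max\{D_t,0\}}M\in[0,1].$$

Let $b$ be the belief from which $Q_t$ was computed. Call step $t$ *regular* if $x_t$ is already known, $b$ is sound, and $\hat R_b(x_t)<\eta$. This event is determined by $\theta$ and the history up to time $t$.

No planning follows a regular step, so $V_{t+1}=V_t$ whatever its outcome. The greedy choice of $a_t$ and (4) with $L=M$ then give

$$\begin{aligned}
V_t(s_t)&\le R_b(x_t)+\gamma P_bV_t(x_t)+\hat R_b(x_t)\\
&\le R_\theta(x_t)+\gamma P_\theta V_t(x_t)+(1+M/H)\,\eta\\
&\le R_\theta(x_t)+\gamma\,\mathbb E_tV_{t+1}(s_{t+1})+(1-\gamma)\epsilon.
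\end{aligned}$$

The last line uses $(1+M/H)\eta\le2M\eta/H\le\epsilon/H$. Subtracting (3), and then $\epsilon$ from both sides, yields $D_t\le\gamma\,\mathbb E_tD_{t+1}$. Taking positive parts shows that (5) holds at every regular step.

With probability at least $1-3\delta$, the conclusions of Lemmas 2 and 3 and the $SA$ events of Definition 1 all hold. Suppose they do. The agent replans as soon as a pair becomes known, so every step at an already known pair is regular. Hence $J\le N$. By optimism, every mistake has $D_t>3\epsilon$, so $u_t>3\epsilon/M$. The number of mistakes is therefore at most

$$\frac M{3\epsilon}\sum_tu_t\le\frac{2MH}{3\epsilon}\left(2N+\ln\frac2\delta\right).\qquad\square$$

*Remark.* One may instead define $U_t$ as the true value at $s_t$ of the stationary policy that is greedy for $Q_t$. Identity (3) still holds at regular steps, which is the only place it was used. Theorem 1 therefore holds under either definition of a mistake, and so does Proposition 1.

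*Proof of Corollary 1.* Theorem 1 applies because $\eta=\epsilon/(4H^2)\le\epsilon/(2H)$, and it gives (2). The claim about (1) is vacuous if $\delta\ge\frac14$, and there are no mistakes if $4\epsilon\ge H$. Otherwise both logarithms in (1) exceed $1$, so (2) is at most a constant multiple of the expression in (1). □

*Proof of Corollary 2.* (a) Repeat the proof of Theorem 1 with $H$ in place of $M$, making two changes. Set $u_t=0$ whenever $\max_sV_t(s)>H$, and require a regular step to satisfy $\max_sV_t(s)\le H$ as well. Then $u_t\in[0,1]$, and (5) still holds at regular steps because $V_{t+1}=V_t$ there. On runs where no estimate exceeds $H$, the count is unchanged.

(b) We have $\operatorname{Var}_bR_\theta(x)\le1$ and $\sum_{s'}\operatorname{Var}_bP_\theta(s'|x)\le\sum_{s'}P_b(s'|x)=1$. So $R_b+\hat R_b\le M_0/H$ for every belief, and the estimates computed without a ceiling never exceed $M_0$. The planners with $M=\infty$ and $M=M_0$ therefore coincide, and Theorem 1 applies. □
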